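# Optimal Reinforcement Learning Stops Short in Scalar Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal learner weighs every experiment against its cost. This paper determines where such a learner ends up in Hennig's Gaussian process model, for a one-dimensional state with known dynamics and an unknown, time-invariant loss. Control has a quadratic cost, the future is discounted, and noisy samples of the loss arrive at Poisson times. For the system $\dot x=u$ and any stationary prior with non-constant $C^4$ paths, such as the square exponential, every exactly optimal policy converges to a rest point. With probability one, that point is not a critical point of the true loss. This holds for every finite discount horizon, every sampling rate and every positive noise level. For a broad class of non-stationary priors it holds whenever the trajectory is bounded. The variance of the remaining slope obeys an explicit upper bound. Failure with probability one was previously known for a regression with two unknown coefficients and no controlled state.

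## 1 Introduction – Where Optimal Learning Ends

Bayesian decision theory turns the conflict between exploration and exploitation into one control problem, posed jointly over the physical state and the belief [2]. Hennig [1] asked what can be said analytically about this problem when beliefs are Gaussian processes. He derived an approximate infinite-dimensional differential equation for its value, and later work developed further approximations [3]. This paper studies the *exact* solution, and asks whether it eventually finds a minimum of the loss.

It is classical that a discounting learner may stop experimenting too early [4–7]. Greedy estimation also fails with positive probability in many structured problems [9–11]. One therefore expects that a distant minimum can be missed. A *local* minimum is a different matter. Small experiments are cheap, each correction of the estimate produces data at a new location, and without noise local experiments do identify the slope of a smooth objective [8].

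The closest earlier result is due to Kaji, Kandori and Yamamoto [12]. In a Gaussian linear regression with unknown intercept and slope, they show that optimal decisions lead to an incorrect limiting slope with probability one, for almost all regular parameters (Part II, Theorem 6). The probability-one phenomenon is theirs. Here it is proved for a nonparametric control problem, which raises three further obstacles. The curvature of the loss is unknown and its estimate could degenerate. The loss is not convex, so the prospect of leaving for another basin could keep exploration alive. And the state has dynamics, so it lags behind the point the learner considers best.

The intuition is as follows. At an estimated critical point, a sample says something about the slope only through the posterior covariance $c$ between value and slope. The sample moves the estimated critical point in proportion to $c$, and that movement changes $c$. So $c$ performs a *multiplicative* random walk, which collapses to zero before the slope has been learned. Most of the work goes into showing that optimal exploration does not prevent the collapse. Near-optimality in value would not suffice for this: a policy that switches to exhaustive exploration at a late time is nearly optimal and learns everything.

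Section 2 states the results. Section 3 derives exact optimality conditions, Section 4 proves the collapse, and Section 5 bounds the uncertainty that remains. The notation is that of control theory, and values are minimized.

## 2 A Class of Scalar Learning Problems

The state $x(t)\in\mathbb R$ obeys $\dot x=u$. At the times $t_1<t_2<\dots$ of a Poisson process of rate $\lambda$, the learner observes

$$y_n=q(x_n)+\omega_n,\qquad x_n=x(t_n),\qquad \omega_n\sim\mathcal N(0,\sigma^2).$$

The loss $q$, the times and the noises are independent. Initially and after each sample, a *policy* chooses the absolutely continuous path to follow until the next sample, as a measurable function of the record. An *optimal* policy minimizes

$$\mathbb E\int_0^\infty e^{-t/\gamma}\Big[q(x(t))+\tfrac12u(t)^2\Big]dt. \tag{1}$$

A control cost $u^2/(2R)$ reduces to this case on multiplying $q$ and $\sigma$ by $R$. Known drifts and gains are treated at the end of Section 5.

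**Assumption A.** The prior $q\sim\mathcal{GP}(\mu_0,\Sigma_0)$ has $C^4$ paths. The functions $\mu_0',\mu_0'',\mu_0'''$ are bounded, and so are the variances of $q^{(j)}(y)$ for $0\le j\le4$. For each $y$, the pair $(q(y),q'(y))$ has a nonsingular covariance matrix.

Every stationary prior with non-constant $C^4$ paths qualifies.

**Theorem 1.** *Let Assumption A hold and let $\gamma,\lambda,\sigma\in(0,\infty)$. Optimal policies exist, and each of them has the following properties almost surely.*

*(a) If the prior is stationary, the trajectory is bounded.*

*(b) On the event that the trajectory is bounded, it converges to a point $x_\infty$. Given the entire history, $q'(x_\infty)$ has law $\mathcal N(0,P_\infty)$ with $P_\infty>0$. In particular, $q'(x_\infty)\ne0$.*

**Theorem 2.** *In the setting of Theorem 1(b), let $\mu_\infty$ be the limiting posterior mean and $H_\infty=\mu_\infty''(x_\infty)$. Almost surely on that event,*

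$$H_\infty\ \ge\ \min_{r>0}\Big\{r^2-\frac r\gamma+\frac{\lambda\gamma P_\infty^2}{\sigma^2r^2}\Big\},\qquad\text{and hence}\qquad P_\infty\le\frac{\sigma}{\sqrt{2\lambda\gamma}}\Big(H_\infty+\frac1{2\gamma^2}\Big). \tag{2}$$

We will use some standard facts about Gaussian inference. Subscripts $n$ count samples, while $s,t$ denote times, and $\mathbb E_t$ conditions on the history at time $t$. Let $\mathcal A_n$ be the history just before $y_{n+1}$ is revealed, including $t_{n+1}$ and $x_{n+1}$. Under any policy the belief $B_n=(\mu_n,\Sigma_n)$ is Gaussian, with

$$\mu_{n+1}=\mu_n+L_n\xi_{n+1},\qquad \Sigma_{n+1}=\Sigma_n-L_n\otimes L_n,\qquad L_n=\Sigma_n(\cdot,x_{n+1})/\bar\sigma_n. \tag{3}$$

Here $\bar\sigma_n^2=\sigma^2+\Sigma_n(x_{n+1},x_{n+1})$, and $\xi_{n+1}$ is standard normal and independent of $\mathcal A_n$. Put

$$\|\phi\|=\sup_y\max_{j\le3}\frac{|\phi^{(j)}(y)|}{(1+|y|)^{3/4}},\qquad |B|=1+\|\mu-\mu_0\|.$$

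The process $q-\mu_0$ is a Gaussian element of the Sobolev space $H^4$ with measure $(1+|y|)^{-3/2}dy$, whose norm dominates $\|\cdot\|$ up to a constant. Martingale convergence and the trace of (3) give $\|\mu_n-\mu_\infty\|\to0$ and $\sum_n\|L_n\|^2\le C$. They also show that the posterior given the entire history is the Gaussian limit $B_\infty$. All moments of $\sup_n|B_n|$ are finite, and the posterior moments of $\|q-\mu_n\|$ are bounded by the prior ones.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Sigma_0$. Then

$$\operatorname{Var}_n q^{(j)}(y)=\sup\Big\{\phi^{(j)}(y)^2:\ \|\phi\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le n}\phi(x_i)^2\le1\Big\}, \tag{4}$$

and this extends to $n=\infty$ by weak compactness.

Finally, Bulinskaya's lemma [13] says that a $C^1$ process on the line with locally bounded marginal densities almost surely has no double zero. Applied to $q'$, it shows that $q'$ and $q''$ have no common zero.

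Constants $C$ may change from line to line and may always depend on the prior and on $\gamma,\lambda,\sigma$.

## 3 Exact Optimal Control of the Learning Process

### 3.1 The Hamilton-Jacobi-Bellman Equation

Let $v(x,B)$ be the optimal value, and let $\bar v(x,B)$ be its expectation after one more sample at $x$. A sample can be ignored, so $\bar v\le v$. Define the *gain* over standing still,

$$G(x,B)=\gamma\mu(x)-v(x,B).$$

Since $q$ grows at most linearly and control is charged quadratically,

$$0\le G(x,B)\le C|B|\,(|B|+|x|). \tag{5}$$

**Lemma 1.** *Optimal policies exist. Along any of them, at almost every time between samples,*

$$\frac{d}{dt}v=-u^2,\qquad \frac G\gamma=\underbrace{\tfrac12u^2}_{\text{control}}+\underbrace{\lambda(v-\bar v)}_{\text{information}}. \tag{6}$$

*In particular, $u^2\le2G/\gamma$.*

*Proof.* We use dynamic programming over the sampling times, as usual for piecewise deterministic processes [14]. It gives

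$$v(x,B)=\inf\int_0^\infty e^{-(\lambda+1/\gamma)t}\Big[\mu(x(t))+\lambda\bar v(x(t),B)+\tfrac12u^2\Big]dt. \tag{7}$$

The iterates of (7) started from $\gamma\mu(x)$ are continuous in $x$ and in the data. They are the values of policies that stop after $j$ samples. By (5) and the Cauchy–Schwarz inequality they converge locally uniformly, so $v$ is continuous.

The running cost in (7) is continuous, of linear growth in $x$, and coercive and convex in $u$. Minimizers therefore exist and can be selected measurably. A policy is optimal exactly when it almost surely selects a minimizer at every stage.

Along a minimizer, $v$ is absolutely continuous. Traverse a short piece of the path at $b$ times its speed, then continue optimally. At almost every time this gives

$$(\lambda+1/\gamma)v\le\mu+\lambda\bar v+\tfrac12b^2u^2+b\,\dot v\qquad(b>0),$$

with equality at $b=1$. Differentiation in $b$ gives $\dot v=-u^2$, and the equality becomes (6). ∎

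The speed bound supplies the moment estimates used below. Start from $(x,B)$ and let $b^*=\sup_{s\le t}|B_s|$. By (5) and (6),

$$|x(t)|+|u(t)|\le C(|x|+b^*)(1+t)^2.$$

The regression formula gives $\|\mu_t-\mu\|^2\le C\sum_{t_i\le t}(y_i-\mu(x_i))^2$. Because the exponent $3/4$ is less than one, these bounds combine to the following statement.

> **Growth bound.** $|x(t)|+|u(t)|+|B_t|$ is bounded by a polynomial in $t$, $|x|$, $|B|$, $\|q-\mu_0\|$ and $\sum_{t_i\le t}(1+|\omega_i|)$.

This also holds for each fixed $q$, and when the policy is fed samples taken within distance one of its own path. Shifting the means of finitely many Gaussian observations does not change null sets.

Now move by $d\in[-1,1]$ in unit time, ignore the samples on the way, and continue optimally. This policy shows that

$$G(x,B)\ge e^{-1/\gamma}G(x+d,B)-c_0\,\mu'(x)d-Cd^2,\qquad c_0=\int_0^\infty e^{-t/\gamma}\min(t,1)\,dt.$$

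Since $G\ge0$, it follows that

$$\mu'(x)^2\le C\,G(x,B),\qquad G(x+d,B)\le C\big(G(x,B)+d^2\big), \tag{8}$$

where $C$ depends on bounds for $\mu'$ and $\mu''$ on $[x-1,x+1]$.

### 3.2 The Learner Comes to Rest

Write $G_t$ and $v_t$ for the values along an optimal trajectory, and set

$$w_t=G_t+\Sigma_t(x(t),x(t))^{1/2},\qquad \bar w_n=\sup_{t_n\le t<t_{n+1}}w_t.$$

**Lemma 2.** *Almost surely on the event that the trajectory is bounded, $x(t)$ converges to a point $x_\infty$ with $\mu_\infty'(x_\infty)=0$, and*

$$\sum_n\bar w_n^4<\infty,\qquad\sum_n\mu_n'(x_{n+1})^2<\infty. \tag{9}$$

*Proof.* By (6), the process $v_t+\int_0^t(G_s/\gamma+u^2/2)\,ds$ is a martingale. Stop it at the exit time $T_K$ from $[-K,K]$. The stopped $v_t$ is bounded in $L^1$ by (5). So it converges, and $\mathbb E\int_0^{T_K}(G+u^2)\,dt<\infty$.

Equation (6) also shows that the expected gain just after a sample is at most $(1+1/(\lambda\gamma))G$. Hence $\sum_{t_n\le T_K}G_{t_n}$ has finite mean. Between samples, (6) and (8) give $\dot G=\gamma\mu'u+u^2\le C(G+u^2)$. On a bounded trajectory, the suprema of $G$ over the sampling intervals are therefore summable.

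Put $S(t)=\Sigma_t(x(t),x(t))$. The bound on $\sum\|L_n\|^2$ gives a deterministic bound on $\sum_{t_n\le T_K}S(t_n-)^2$. Hence $\int_0^{T_K}S^2dt$ has finite mean. The function $S$ jumps only downwards, and $\frac d{dt}S^2\le C(S^2+u^2)$ between samples. So the suprema of $S^2$ are summable too. With (8), this proves (9).

Since $v_t$ converges and $G_t\to0$, the function $\mu_\infty$ is constant on the limit set of the trajectory, which is an interval. Suppose it has positive length. Every interior subinterval is crossed infinitely often. Because $\int u^2<\infty$, each is occupied for infinite time and sampled infinitely often. Thus $\Sigma_\infty(y,y)=0$ on the interval, so $q=\mu_\infty$ is constant there. This contradicts Bulinskaya's lemma.

Finally, $\mu_\infty'(x_\infty)=0$ follows from (8). ∎

*Proof of Theorem 1(a).* For constant $\mu_0$ and $|x|\le K$, we have $v(x,B)\ge-C|B|(K^{3/4}+|B|)$. The martingale above then gives

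$$\mathbb E\int_0^{T_K}(G+u^2)\,dt=O(K^{3/4}).$$

Let $\tau_y$ be the first passage time at $y$, and let $A_y=\{\tau_y<T_K\}$. The probability of an unbounded trajectory is at most $K^{-1}\int_{-K}^K\mathbb P(A_y)\,dy$.

Fix $h,\delta>0$. Consider $y>3h$; negative $y$ are symmetric. We have $\int\mathbf 1_{A_y}G_{\tau_y}^{1/2}dy\le\int_0^{T_K}G^{1/2}|u|\,dt$. The energy $\int u^2dt$ spent between $\tau_{y-3h}$ and $\tau_y$, integrated over those $y$ for which $A_y$ holds, is at most $3h\int_0^{T_K}u^2dt$. So, outside a set of $dy\otimes\mathbb P$-measure $o(K)$, both this energy and $G_{\tau_y}$ are at most $\delta$ on $A_y$.

In that case the learner has spent time at least $h^2/\delta$ in each of $[y-3h,y-2h]$ and $[y-h,y]$. Given $\eta>0$ and an integer $j$, take $\delta$ so small that, outside probability $\eta$, each window then contains $j$ samples. A difference quotient of the two sample means shows that

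$$\operatorname{Var}_{\tau_y}q'(y)\le C\big(h^2+1/(jh^2)\big).$$

By stationarity and Doob's inequality, the constant in (8) at $y$ is at most some $C_\eta$ outside probability $\eta$, uniformly in $y$. Then $\mu'_{\tau_y}(y)^2\le C_\eta\delta$.

Choose $h$, then $j$, then $\delta$, so that these bounds force $|q'(y)|\le\eta$ outside a further probability $\eta$. Since $\mathbb P(|q'(y)|\le\eta)\le C\eta$, we obtain $\int_{-K}^K\mathbb P(A_y)\,dy\le C\eta K+o(K)$. Let $K\to\infty$ and then $\eta\to0$. ∎

### 3.3 The Exploration Force

Moving a sample changes the distribution of its outcome, and hence all later decisions. The likelihood-ratio method [15] expresses this effect through

$$\Phi_n=\frac{\omega_n\,q'(x_n)}{\sigma^2}\int_{t_n}^\infty e^{-(t-t_n)/\gamma}\Big[\gamma q'(x(t))u(t)+\tfrac12u(t)^2\Big]dt. \tag{10}$$

By partial integration, the integral is the future cost minus the cost $\gamma q(x_n)$ of standing still.

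**Lemma 3.** *Let $k\in C^1[0,\infty)$, with $k$ and $k'$ decaying exponentially. For almost every $s$, an optimal policy satisfies*

$$k(0)u(s)+\mathbb E_s\Big[\int_s^\infty\Big(k\,\mu_t'(x(t))+(k'+k/\gamma)\,u(t)\Big)dt+\sum_{t_n>s}k(t_n-s)\Phi_n\Big]=0, \tag{11}$$

*where $k$ and $k'$ under the integral are evaluated at $t-s$.*

*Proof.* Let $\psi$ be a deterministic Lipschitz function with compact support in $[s,\infty)$ and $\psi(s)=0$, multiplied by the indicator of an event $A$ known at time $s$. Keep the map from records to paths fixed, and add $\delta\psi$ to its output. This is an admissible policy.

Given $q$ and the sampling times, only finitely many observation densities depend on $\delta$. Their joint score at $\delta=0$ is $\sum_n\psi(t_n)\omega_nq'(x_n)/\sigma^2$. The growth bound controls all moments of the cost, its explicit derivative and the score, uniformly for small $\delta$. So the expected cost is continuously differentiable, and its derivative at zero vanishes.

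The noise $\omega_n$ is independent of $q$ and of the past. In the $n$-th score term we may therefore remove the cost incurred before $t_n$ and subtract $e^{-t_n/\gamma}\gamma q(x_n)$. This leaves

$$\mathbb E\Big[\int e^{-t/\gamma}\big(q'(x(t))\psi+u\dot\psi\big)dt+\sum_ne^{-t_n/\gamma}\psi(t_n)\Phi_n\Big]=0.$$

By the growth bound, the identity extends to $\psi(t)=\mathbf 1_A\min\{1,(t-s)/h\}\,e^{t/\gamma}k(t-s)$ for $t\ge s$. Let $h\to0$ at a Lebesgue point of $s\mapsto u(s)\in L^1(\mathbb P)$. ∎

## 4 Why the Slope Is Never Learned

Let $\mathcal E$ be the event that the trajectory is bounded and $P_\infty=\operatorname{Var}_\infty q'(x_\infty)=0$. By Lemma 2, Theorem 1(b) amounts to $\mathbb P(\mathcal E)=0$.

### 4.1 Learning the Slope Entails Learning the Curvature

The first lemma is a conditional version of an argument of Jeulin [16].

**Lemma 4.** *Suppose $X_n$ has law $\mathcal N(g_n,\Pi_n)$ given $\mathcal A_n$. Almost surely, $\sum X_n^4<\infty$ implies $\sum\Pi_n^2<\infty$, and $\sum(g_n^4+\Pi_n^2)<\infty$ implies $\sum X_n^4<\infty$.*

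*Proof.* Let $A=\{\sum X_n^4\le M\}$ and $\pi_n=\mathbb P(A\mid\mathcal A_n)$. If $\Pi_n>0$, the conditional probability of $|X_n|\le\frac12\pi_n\sqrt{\Pi_n}$ is at most $\pi_n/2$. Hence $\mathbb E[\mathbf 1_AX_n^4\mid\mathcal A_n]\ge\pi_n^5\Pi_n^2/32$, and so $\mathbb E\sum\pi_n^5\Pi_n^2\le32M$. Almost surely on $A$, the martingale $\pi_n$ has a positive limit. This proves the first claim.

For the second, note that $\sum_nX_n^4\,\mathbf 1\{\sum_{i\le n}(g_i^4+\Pi_i^2)\le M\}$ has finite mean. ∎

**Lemma 5.** *Let $d_n=|x_n-x_\infty|$. Almost surely on $\mathcal E$, we have $\sum d_n^4=\infty$, the final variances of $q,q',q''$ at $x_\infty$ vanish, and $\mu_\infty''(x_\infty)=q''(x_\infty)\ne0$.*

*Proof.* On $\mathcal E$ we have $q'(x_\infty)=\mu_\infty'(x_\infty)=0$. Assumption A provides $\phi\in\mathcal H$ with $\phi(x_\infty)=0$ and $\phi'(x_\infty)=1$. Put $J_n=1+\sum_{i\le n}d_i^2$. Inserting multiples of $\phi$ in (4) shows that $J_n\to\infty$. It also shows that $\Pi_n=\operatorname{Var}_nq'(x_{n+1})$ eventually exceeds a positive multiple of $1/J_n$. Since $\sum d_{n+1}^2/J_n=\infty$,

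$$\sum_n\Pi_nd_{n+1}^2=\infty.$$

If $\sum d_n^4$ were finite, then so would be $\sum q'(x_n)^4$ and, by Lemma 4, $\sum\Pi_n^2$. The Cauchy–Schwarz inequality would then contradict the display.

Thus $\sum d_n^4=\infty$. Any $\phi\in\mathcal H$ with $\sum\phi(x_n)^2<\infty$ must therefore satisfy $\phi=\phi'=\phi''=0$ at $x_\infty$. Now apply (4) and Bulinskaya's lemma. ∎

**For the rest of Section 4, suppose that $\mathbb P(\mathcal E)>0$.** Fix $K$ such that, with positive probability on $\mathcal E$,

$$|x_\infty|<K,\qquad|B_\infty|<K,\qquad 2/K<|\mu_\infty''(x_\infty)|<K.$$

Constants may now depend on $K$. A small number $\varepsilon\le1/K$ will be chosen in terms of $K$, and no constant $C$ depends on it.

Take a number $H$ with $2/K\le|H|\le K$ and a closed interval $I\subset[-K,K]$ of length at most $\varepsilon$. The corresponding *cell* consists of the states $(x,B)$ such that:

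- $x\in I$ and $|B|\le K$;
- $|\mu''-H|\le\varepsilon$ on $I$, and $\mu'$ has a zero in $I$, which is then unique;
- the standard deviations of $q,q',q''$ are at most $\varepsilon$ on $I$.

Let $\tau$ be the first time from $t_{n_0}$ on at which the state is outside the cell. By Lemma 5 and a countable union, we can fix $H$, $I$ and $n_0$ so that the following event $\mathcal E^*$ has positive probability: $\mathcal E$ occurs, $\tau=\infty$, the point $x_\infty$ is interior to $I$, and $B_\infty$ satisfies the inequalities above strictly.

Call $n\ge n_0$ *live* if $t_{n+1}\le\tau$. This event is in $\mathcal A_n$. For live $n$, let $a_n$ be the zero of $\mu_n'$ in $I$, and put

$$z_n=x_{n+1}-a_n,\quad S_n=\operatorname{Var}_nq(a_n),\quad P_n=\operatorname{Var}_nq'(a_n),\quad c_n=\operatorname{Cov}_n(q(a_n),q'(a_n)).$$

Always $P_n>0$. On $\mathcal E^*$ we have $P_n\to0$, and $\sum z_n^2<\infty$ by (9).

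### 4.2 Leaving Takes Time

The learner may be nearly indifferent between staying and leaving for another basin. The next lemma shows that even then, a departure almost always takes time at least of order $\log(1/w_t)$.

**Lemma 6.** *There is a constant $C_1=C_1(K)$ with the following property. If $|x(t)|\le K$ and $|B_t|\le K$, then for all $\eta,T>0$,*

$$\mathbb P_t\Big(\sup_{t\le s\le t+T}\big(|x(s)-x(t)|+\|\mu_s-\mu_t\|\big)\ge\eta\Big)\le C_\eta\,w_t^6\,e^{C_1T}.$$

*Proof.* Write $x,B,\mu,w$ for the quantities at time $t$, and let $\tilde q=q-\mu$. For a policy started at $x$, let $g(q)$ be its expected gain over standing still, given $q$. We first claim that, whenever $\mathbb E_Bg^2\le C$ and $|\vartheta|$ is small,

$$\mathbb E_B\big[(1+\vartheta\tilde q'(x))\,g\big]\le C(w+\vartheta^2). \tag{12}$$

To see this, choose $d$ with $|d|=|\vartheta|\sigma\sqrt{\pi/2}$ and $\mu'(x)d\le0$. Move to $x+d$, wait, and return, using unit time for each stage. This costs at most $Cd^2$ more than standing still. Suppose a sample arrived during the wait, and the first such residual $y-\mu(x+d)$ has a prescribed sign. Then run the given policy on fresh samples. In all other cases, stand still.

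With $F$ the standard normal distribution function, this strategy shows that, for both signs,

$$G(x,B)\ge e^{-3/\gamma}(1-e^{-\lambda})\,\mathbb E_B\big[F(\pm\tilde q(x+d)/\sigma)\,g\big]-Cd^2.$$

For the appropriate sign, $F(\pm\tilde q(x+d)/\sigma)=\frac12(1+\vartheta\tilde q'(x))+O(w+d^2)$ in $L^2(B)$. This proves (12).

Now follow the optimal policy from time $t$. Let $\tilde y_i=y_i-\mu(x_i)$ and define

$$Y_s=\sqrt w+\int_t^s|u|\,ds'+\sum_{t<t_i\le s}(1+|\tilde y_i|)\,Y_{t_i-}.$$

Suppose $Y_s$ is below a small constant. With the data held fixed, the density $\Lambda$ of $B_s$ with respect to $B$ is proportional to $e^{X-Q}$, where

$$X=\sigma^{-2}\sum_i\tilde y_i\,\tilde q(x_i),\qquad Q=\tfrac12\sigma^{-2}\sum_i\tilde q(x_i)^2.$$

Under $B$, the variable $\tilde q(x_i)$ has standard deviation $O(Y_{t_i-})$, and $\tilde q(x_i)-(x_i-x)\tilde q'(x)$ has standard deviation $O(Y_{t_i-}^2)$. So $X$ is a centred Gaussian equal to $\vartheta\tilde q'(x)+O(Y_s^2)$, for some $|\vartheta|\le CY_s$. Also $Q\ge0$ and $Q=O(Y_s^2)$ in $L^4$. Consequently

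$$\Lambda=1+\vartheta\tilde q'(x)+O(Y_s^2)\quad\text{in }L^2(B).$$

In particular $\|\mu_s-\mu\|\le CY_s$. Apply (12) to a policy that is optimal from $(x,B_s)$; its $g$ is bounded in $L^2(B)$ by the growth bound. This gives $G(x,B_s)=\mathbb E_B[\Lambda g]\le CY_s^2$. By (8) and Lemma 1, $|u(s)|\le CY_s$.

Up to and including the first time $Y$ exceeds the small constant, we also have $|\tilde y_i|\le C(1+|\xi_i|)$. Up to that time, therefore,

$$Y_s\le\sqrt w\,e^{C(s-t)}\prod_{t<t_i\le s}C(1+|\xi_i|).$$

The right side increases in $s$, and its twelfth moment at $s=t+T$ is at most $w^6e^{C_1T}$. Markov's inequality finishes the proof. ∎

### 4.3 The State Tracks the Estimated Critical Point

**Lemma 7.** *There is an $\alpha\in(0,1)$, depending on $K$ but not on $\varepsilon$, such that the following holds for small $\varepsilon$. If $n$ and $n+1$ are live, then*

$$|z_{n+1}|\le\theta_{n+1}|z_n|+|a_{n+1}-a_n|+C|c_{n+1}|+f_{n+1}. \tag{13}$$

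*Here $\theta_{n+1}=e^{-r(t_{n+2}-t_{n+1})/2}$ for a constant $r\ge1/C$. The $f_n\ge0$ are $\mathcal A_n$-measurable, and $\sum f_n^\alpha<\infty$ almost surely on $\mathcal E^*$.*

*Proof.* **The linearized equation.** Consider $k''+k'/\gamma=Hk$. If $H>0$, it has the decaying solution $e^{-(r+1/\gamma)t}$, where $r>0$ solves $r^2+r/\gamma=H$. If $H<0$, both fundamental solutions decay, and we set $r=1$. Choose $\kappa=\kappa(K)\le1/(3\gamma)$ so that these solutions and their derivatives are bounded by $Ce^{-3\kappa t}$. Set

$$\beta=\min\{1,\kappa/(2C_1)\},\qquad p=(1+\beta/4)^{1/2},\qquad\alpha=1/p,\qquad\rho_t=\mathbb E_t\,e^{-\kappa(\tau-t)}.$$

Fix $t$ and work on $\{t_{n_0}\le t<\tau\}$. Let $a$ be the zero of $\mu_t'$ in $I$. For $s\ge t$ put

$$z(s)=x(s)-a,\qquad m(s)=\mu_s'(a),\qquad c(s)=\operatorname{Cov}_s(q(a),q'(a)),$$

$$D(s)=\mu_s'(x(s))-Hz(s)-m(s).$$

Then $m$ is a martingale with $m(t)=0$, and $|D|\le\varepsilon|z|$ before $\tau$. Insert a decaying solution $k$ in (11) and integrate by parts:

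$$k(0)u(s)-\big(k'(0)+k(0)/\gamma\big)\big(z(s)+m(s)/H\big)=-\mathbb E_s\Big[\int_s^\infty kD\,ds'+\sum_{t_n>s}k\,\Phi_n\Big].$$

For $H<0$, the two solutions bound $u$ and $z+m/H$ separately. So for either sign of $H$,

$$\big|u(s)+r\big(z(s)+m(s)/H\big)\big|\le C\,\Theta(s), \tag{14}$$

$$\Theta(s)=\mathbb E_s\Big[\int_s^\infty e^{-3\kappa(s'-s)}|D(s')|\,ds'+\sum_{t_n>s}e^{-3\kappa(t_n-s)}|\Phi_n|\Big].$$

**The exploration force is small.** By (10), the sum in $\Theta(s)$ is at most $\int_s^\infty e^{-3\kappa(s'-s)}A_{s,s'}|u(s')|\,ds'$, where

$$A_{s,s'}=\sigma^{-2}\big(\gamma|q'(x(s'))|+|u(s')|\big)\sum_{s<t_n\le s'}|\omega_nq'(x_n)|.$$

Let $s<\tau$. If $s<t_n\le\tau$, then just before the sample, $q'(x_n)$ has mean and standard deviation $O(\varepsilon)$. Hence every conditional $L^j$ norm of $A_{s,s'}\mathbf 1_{\{s'<\tau\}}$ is at most $C_j\varepsilon(1+s'-s)$. By the growth bound, the conditional moments of $A_{s,s'}|u(s')|+|D(s')|$ are polynomial in $s'-s$.

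Split according to whether $s'<\tau$, and apply the inequalities of Hölder and Jensen:

$$\Theta(s)^p\le C\,\mathbb E_s\int_s^\infty e^{-2\kappa(s'-s)}\Big[\varepsilon^p(|u|+|z|)^p\mathbf 1_{\{s'<\tau\}}+\mathbf 1_{\{s'\ge\tau\}}\Big]ds'.$$

Introduce the norm $[g]^p=\mathbb E_t\int_t^\tau e^{-\kappa(s-t)}|g(s)|^pds$. It is finite for $u,z,m,c$, which are bounded in the cell. Fubini's theorem gives

$$\Theta(t)+[\Theta]\le C\big(\varepsilon[u]+\varepsilon[z]+\rho_t^{1/p}\big). \tag{15}$$

**Closing the estimate.** Let $g$ be predictable and vanish after $\tau$. Then the process $\sum_{t<t_n\le s}|g(t_n)|(1+|\xi_n|)$ has norm at most $C[g]$. For its compensator this is Young's convolution inequality. For its martingale part it follows from the Burkholder–Davis–Gundy inequality and $p\le2$.

Take $g(s)=(|c(s-)|+\varepsilon^2|z(s)|)\mathbf 1_{\{s\le\tau\}}$. By (3), a sample changes $m$ by at most $Cg|\xi_n|$ and $c$ by at most $C\varepsilon^2g$. Thus $[c]\le C|c(t)|+C\varepsilon^2[g]$ and $[m]\le C[g]$. For small $\varepsilon$, it follows that

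$$[m]\le C\big(|c(t)|+\varepsilon[z]\big).$$

Since $\dot z=u$, inequality (14) yields $[z]+[u]\le C(|z(t)|+[m]+[\Theta])$. Absorb the terms carrying a factor $\varepsilon$, and use (14) and (15) at $s=t$. For small $\varepsilon$ and almost every $t$,

$$|u(t)+rz(t)|\le\tfrac r2|z(t)|+C|c(t)|+C\rho_t^{1/p}.$$

Between samples, the zero of $\mu_t'$ and the covariance there are constant. Integration over a sampling interval gives (13), with

$$f_n=C\int_{t_n}^{t_{n+1}}e^{-r(t_{n+1}-t)/2}\rho_t^{1/p}\,dt.$$

**Summability.** Let $\tilde\rho_t=\mathbb E_te^{-\kappa(\tau-t)/2}$. Then $\mathbb E\int_{t_{n_0}}^\tau\tilde\rho_t\,dt\le2/\kappa$. By (9), the numbers

$$\Xi_n=\bar w_n^4+\int_{t_n}^{t_{n+1}}\tilde\rho_t\,dt$$

are summable on $\mathcal E^*$.

On $\mathcal E^*$, the position and the mean eventually stay a fixed distance from violating the cell conditions, and variances only decrease. Apply Lemma 6 with $T=C_1^{-1}\log(1/w_t)$. For all large $t$, with a finite random constant $C'$,

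$$\rho_t\le\mathbb P_t(\tau\le t+T)+e^{-\kappa T/2}\tilde\rho_t\le C'w_t^5+w_t^\beta\tilde\rho_t.$$

Hölder's inequality now gives $f_n=O(\Xi_n^{(1+\beta/4)/p})$, that is, $f_n^\alpha=O(\Xi_n)$. ∎

### 4.4 The Signal Collapses

For live $n$, define

$$\Gamma_n=(P_n^2+S_n)^{1/2},\qquad W_n=(c_n^2+P_n\Gamma_n^2z_n^2)^{1/2},\qquad U_n=\frac{W_n}{\sqrt{P_n}\,\Gamma_n}.$$

Since $c_n^2\le P_nS_n$, we have $U_n\le2$.

**Lemma 8.** *There is a $\kappa_1>0$ such that, for small $\varepsilon$ and each live $n$, some $\mathcal A_{n+1}$-measurable $\widetilde W_{n+1}\ge0$ satisfies*

$$\mathbb E\big[\widetilde W_{n+1}^\alpha\mid\mathcal A_n\big]\le W_n^\alpha\Big(1-0.9\,\alpha\,\frac{S_n}{\sigma^2}-\kappa_1\Gamma_n^2+z_n^2\Big). \tag{16}$$

*If $n+1$ is also live, then*

$$W_{n+1}\le\widetilde W_{n+1}+\sqrt{P_{n+1}}\,\Gamma_{n+1}f_{n+1}. \tag{17}$$

*Proof.* Drop the index $n$, and write $\xi=\xi_{n+1}$ and $\theta=\theta_{n+1}$. If $W=0$, then $c=z=0$. In that case $a_{n+1}=a$ and $c_{n+1}=0$, so $\widetilde W=0$ works. Otherwise put

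$$Z=\sqrt P\,\Gamma|z|,\qquad\zeta=Z/W,\qquad\mathcal D=\Gamma^2+\zeta^2+z^2,\qquad\ell=L'(a),\qquad h=\mu''(a).$$

In this proof, $O(X)$ denotes a quantity bounded by $C(1+|\xi|)^CX$.

**The update at $a$.** The standard deviation of $q(a+z)-q(a)$ is at most $\varepsilon|z|$. Hence

$$\bar\sigma\ell=c+O(\varepsilon\sqrt P|z|),\qquad\bar\sigma L(a)=S+O(\varepsilon\sqrt S|z|),\qquad\sup_I|L''|\le C\varepsilon\sqrt{\mathcal D}. \tag{18}$$

With $|c|\le\min\{W,\sqrt{PS}\}$, this gives

$$|\ell|\le C\sqrt P\min\{\varepsilon,\sqrt{\mathcal D}\},\qquad\Gamma|\ell|\le CW\sqrt{\mathcal D},\qquad\ell L(a)=\frac{cS}{\bar\sigma^2}+O(\varepsilon W\mathcal D). \tag{19}$$

**The movement of $a$.** Suppose $n+1$ is live, and let $\Delta=a_{n+1}-a$. We have $\mu_{n+1}'(a)=\ell\xi$ and $|\mu_{n+1}''|\ge1/K$ on $I$, so $|\Delta|\le K|\ell\xi|$. Expanding the equation $\mu'(a+\Delta)+L'(a+\Delta)\xi=0$ gives

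$$\Delta=-\ell\xi/h+O(\varepsilon\sqrt{\mathcal D}\,|\ell|).$$

Taylor expansion of $q$ and $q'$ in $L^2(B_{n+1})$ gives

$$c_{n+1}=c-\ell L(a)+A\Delta+O\big((\varepsilon\sqrt P+\sqrt S)\Delta^2+\varepsilon^2|\Delta|^3\big).$$

Here $A=P-\ell^2+\operatorname{Cov}_{n+1}(q(a),q''(a))=P+O(\varepsilon\Gamma)$, and $A$ is $\mathcal A_n$-measurable. By (19), the remainder is $O(\varepsilon W\mathcal D)$. With $b=A\ell/h$, we obtain

$$c_{n+1}=c\Big(1-\frac S{\bar\sigma^2}\Big)-b\,\xi+O(\varepsilon W\mathcal D),\qquad b=\frac{Pc}{h\bar\sigma}+O(\varepsilon W\sqrt{\mathcal D}). \tag{20}$$

This is the multiplicative walk described in the introduction.

**The lag.** We have $\sqrt{P_{n+1}}\le\sqrt P+\varepsilon|\Delta|$ and $\sqrt{S_{n+1}}\le\sqrt S+|\Delta|(\sqrt P+\varepsilon|\Delta|)$. So $\sqrt{P_{n+1}}\Gamma_{n+1}\le(1+O(\varepsilon))\sqrt P\,\Gamma$. Multiplying (13) by this weight and using (19) gives

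$$\sqrt{P_{n+1}}\Gamma_{n+1}|z_{n+1}|\le\theta Z+O(\varepsilon W\sqrt{\mathcal D})+\sqrt{P_{n+1}}\Gamma_{n+1}f_{n+1}.$$

Take $M=C(1+|\xi|)^C$ with $C$ large. Then (17) holds for

$$\widetilde W^2=\Big(\big|c(1-S/\bar\sigma^2)-b\xi\big|+\varepsilon MW\mathcal D\Big)^2+\Big(\theta Z+\varepsilon MW\sqrt{\mathcal D}\Big)^2.$$

We use this definition whether or not $n+1$ is live.

**The expectation.** Since $c^2/W^2=1-\zeta^2$, $\Gamma\le C\varepsilon$ and $\bar\sigma^2=\sigma^2+O(\varepsilon^2)$, we can write $\widetilde W^2/W^2=1+X_1+X_2$ with

$$X_1=-\frac{2cb\,\xi}{W^2},\qquad X_1^2=\frac{4P^2\xi^2}{h^2\sigma^2}+O(\varepsilon\mathcal D),$$

$$X_2=-\frac{2S}{\sigma^2}+\frac{P^2\xi^2}{h^2\sigma^2}-(1-\theta^2)\zeta^2+O(\varepsilon\mathcal D).$$

Moreover $X_1=O(\varepsilon)$, and $X_1$ has conditional mean zero. Whenever $1+X_1+X_2\ge0$,

$$(1+X_1+X_2)^{\alpha/2}\le1+\frac\alpha2(X_1+X_2)-\frac{\alpha(2-\alpha)}8X_1^2+C|X_1|\big(X_1^2+|X_2|\big).$$

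For $|X_1|\le\frac12$, this follows from concavity at $1+X_1$ and Taylor's formula. For $|X_1|>\frac12$, it follows from concavity at $1$. Taking expectations,

$$\mathbb E\big[(\widetilde W/W)^\alpha\mid\mathcal A_n\big]\le1-\frac{\alpha S}{\sigma^2}-\frac{\alpha(1-\alpha)P^2}{2h^2\sigma^2}-\frac{\alpha r}{2(\lambda+r)}\zeta^2+C\varepsilon\mathcal D.$$

For small $\varepsilon$, this implies (16). ∎

*Proof of Theorem 1(b).* We will twice use the bound

$$\operatorname{Var}_nq(x_{n+1})\le1.1\,S_n+Cz_n^2. \tag{21}$$

**Step 1: $\liminf U_n=0$ almost surely on $\mathcal E^*$.** Consider the product of the factors

$$\frac{(\widetilde W_{i+1}/W_i)^\alpha}{1-0.9\,\alpha S_i/\sigma^2+z_i^2}$$

over live $i<n$ with $W_i>0$. By (16) it is a nonnegative supermartingale, so it is almost surely bounded.

Suppose $U_n\ge\eta>0$ for all large $n$. Then (17) gives $W_{n+1}(1-f_{n+1}/\eta)\le\widetilde W_{n+1}$. As $\sum f_n$ and $\sum z_n^2$ are finite, $W_n$ is bounded by a multiple of $\exp(-0.9\sum_{n_0\le i<n}S_i/\sigma^2)$.

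Let $\mathbf K_n$ be the prior Gram matrix of $x_1,\dots,x_n$. Then

$$\sum_{i<n}\frac{\operatorname{Var}_iq(x_{i+1})}{\sigma^2}\ge\log\det\big(\mathbf I+\mathbf K_n/\sigma^2\big)\ge\log\big(1+\operatorname{tr}\mathbf K_n/\sigma^2\big)\ge\log n-O(1).$$

By (21), $W_n=O(n^{-0.8})$. Since $P_n^{3/2}\le W_n/\eta$, it follows that $\sum P_n^2<\infty$.

Lemma 4, applied to $q'(a_n)\mathbf 1_{\{n\text{ live}\}}$, gives $\sum q'(a_n)^4<\infty$. Because $x_\infty$ is a simple zero of $q'$ and $\sum z_n^2<\infty$, we get $\sum d_n^4<\infty$. This contradicts Lemma 5.

**Step 2: a small $U_n$ prevents complete learning.** Let $\delta>0$. Choose $n_1\ge n_0$ so that

$$\mathcal E_\delta=\mathcal E^*\cap\Big\{\sum_{n\ge n_1}(z_n^2+f_n^\alpha)\le\delta\Big\}$$

has positive probability. By Step 1 and Lévy's zero-one law, there are a deterministic $N\ge n_1$ and an $\mathcal A_N$-event of positive probability on which $N$ is live, $U_N^\alpha\le\delta$, and $\mathbb P(\mathcal E_\delta\mid\mathcal A_N)\ge0.9$. We work on that event, conditionally on $\mathcal A_N$.

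Put $Q_n=\operatorname{Var}_nq'(a_N)$ and $\bar\Gamma_n^2=P_N^2+\operatorname{Var}_nq(a_N)$. Let $T$ be the first $n\ge N$ at which one of the following occurs:

1. $n$ is not live;
2. $\sum_{N\le i\le n}(z_i^2+f_i^\alpha)>\delta$;
3. $|\mu_n'(a_N)|>10\sqrt{P_N}$;
4. $Q_n<P_N/2$.

For $N\le n<T$, the point $a_n$ lies in $I'=\{y\in I:|y-a_N|\le10K\sqrt{P_N}\}$. Therefore

$$\big|\sqrt{P_n}-\sqrt{Q_n}\big|\le C\varepsilon\sqrt{P_N},\qquad\big|\sqrt{S_n}-(\operatorname{Var}_nq(a_N))^{1/2}\big|\le CP_N.$$

For small $\varepsilon$, the ratios $P_n/P_N$ and $\Gamma_n/\bar\Gamma_n$ thus lie between $1/C$ and $C$.

The martingale $\mu_n'(a_N)$ starts at zero and has total variance at most $P_N$. By Doob's inequality, case 3 has probability at most $0.01$. On $\mathcal E_\delta$, cases 1 and 2 never occur, and $P_n\to0$ forces $T<\infty$. So case 4 occurs at $T$ with probability at least $0.89$, and

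$$\mathbb E\,[P_N-Q_T]\ge0.44\,P_N. \tag{22}$$

On the other hand, let

$$V_n=\Big(\frac{W_n}{\sqrt{P_N}\,\bar\Gamma_n}\Big)^\alpha\mathbf 1_{\{n<T\}}.$$

Before $T$, this is comparable to $U_n^\alpha$, and hence bounded. The quantity $\bar\Gamma_{n+1}$ is $\mathcal A_n$-measurable. By (3) and (21),

$$\bar\Gamma_n/\bar\Gamma_{n+1}\le\bar\sigma_n/\sigma\le1+0.55\,S_n/\sigma^2+Cz_n^2.$$

The damping in (16) outweighs this factor, so Lemma 8 gives

$$\mathbb EV_{n+1}\le\mathbb E\Big[V_n(1-\kappa_1\Gamma_n^2)+Cz_n^2\mathbf 1_{\{n<T\}}+Cf_{n+1}^\alpha\mathbf 1_{\{n+1<T\}}\Big].$$

Summation yields $\mathbb E\sum_{n\ge N}\Gamma_n^2V_n\le C\delta$. By (18) and $U_n\le2$, we have $L_n'(a_n)^2\le CP_N(\Gamma_n^2V_n+z_n^2)$ before $T$. Hence

$$\mathbb E\sum_{N\le n<T}L_n'(a_n)^2\le C\delta P_N.$$

Also $\sum_{n\ge N}L_n''(y)^2\le\operatorname{Var}_Nq''(y)\le\varepsilon^2$ on $I$, so

$$\sum_{N\le n<T}\big(L_n'(a_N)-L_n'(a_n)\big)^2\le|I'|\int_{I'}\sum_{n\ge N}L_n''(y)^2\,dy\le C\varepsilon^2P_N.$$

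Since $P_N-Q_T=\sum_{N\le n<T}L_n'(a_N)^2$, we conclude that $\mathbb E[P_N-Q_T]\le C(\delta+\varepsilon^2)P_N$. For small $\varepsilon$ and $\delta$, this contradicts (22). Hence $\mathbb P(\mathcal E)=0$. ∎

## 5 Solving the Control Problem Near Rest

Some uncertainty about the slope always survives. If too much survived, a small experiment would pay for itself. That small experiments need not pay is an old observation [17]. Here the boundary can be computed, because to second order the problem at the final belief is linear-quadratic with state-dependent noise [18].

*Proof of Theorem 2.* Fix a history with a bounded trajectory. Under $B_\infty$, Lemma 2 shows that $q(x_\infty)$ is known and that $q'(x_\infty)\sim\mathcal N(0,P_\infty)$.

Restart the clock at $x_\infty$, and consider the policy $x(t)=x_\infty+\delta z(t)$ with $\dot z=u$ and $z(0)=0$. Let $u$ be bounded and vanish after a fixed time. Let it depend only on a fixed number of initial sampling times and residuals $\tilde y_n=y_n-\mu_\infty(x_\infty)$.

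The gain of this policy, given $q$, is continuous in $q$ and of linear growth. Its mean under $B_t$ is at most $G(x_\infty,B_t)$, which tends to zero by (8) and (9). So its mean under $B_\infty$ is at most zero.

Relative to independent $\mathcal N(0,\sigma^2)$ residuals, the likelihood is

$$1+\delta\,q'(x_\infty)\,\sigma^{-2}\sum_nz(t_n)\tilde y_n+O(\delta^2).$$

The remainder is bounded in $L^1$ by $\delta^2$ times a polynomial in $\|q-\mu_0\|$. Expand the expected cost. The term of order $\delta$ vanishes, and the term of order $\delta^2$ gives

$$J(u):=\mathbb E\int_0^\infty e^{-t/\gamma}\Big[mz+\tfrac12H_\infty z^2+\tfrac12u^2\Big]dt\ \ge\ 0,\qquad m(t)=\frac{P_\infty}{\sigma^2}\sum_{t_n\le t}z(t_n)\tilde y_n, \tag{23}$$

where the residuals are now independent $\mathcal N(0,\sigma^2)$.

Write $\|g\|_\gamma^2=\mathbb E\int_0^\infty e^{-t/\gamma}g^2dt$ and $\nu=\lambda P_\infty^2/\sigma^2$, which is positive by Theorem 1. We have $\|z\|_\gamma\le2\gamma\|u\|_\gamma$ and $\|m\|_\gamma^2=\nu\gamma\|z\|_\gamma^2$. By density, (23) holds for all predictable $u$ of finite norm.

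For $r>1/(2\gamma)$, apply Dynkin's formula to $\frac12e^{-t/\gamma}\big[(r-1/\gamma)z^2+2zm/r-\gamma m^2/r^2\big]$. This completes the square:

$$2J(u)=\Big\|u+\Big(r-\frac1\gamma\Big)z+\frac mr\Big\|_\gamma^2+\big(H_\infty-\Psi(r)\big)\|z\|_\gamma^2,\qquad\Psi(r)=r^2-\frac r\gamma+\frac{\nu\gamma}{r^2}. \tag{24}$$

Choose $u=-(r-1/\gamma)z-m/r+\mathbf 1_{[0,1]}$. Then $z$ is a deterministic function $z^0\ne0$ plus the convolution of $dm$ with

$$g(t)=-\frac1r\int_0^te^{-(r-1/\gamma)s}\,ds,\qquad\|g\|_\gamma^2=\frac{2\gamma}{r^3(2r-1/\gamma)}.$$

Whenever $\nu\|g\|_\gamma^2<1$, the renewal equation for $\mathbb Ez(t)^2$ gives

$$\|z\|_\gamma^2=\frac{\|z^0\|_\gamma^2}{1-\nu\|g\|_\gamma^2}.$$

This condition holds exactly for $r>r_*$, where $r_*>1/(2\gamma)$ is the minimizer of $\Psi$. As $r\downarrow r_*$, the first term of (24) stays fixed while $\|z\|_\gamma\to\infty$. So (23) forces $H_\infty\ge\Psi(r_*)$.

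The second inequality in (2) follows from $r^2-r/\gamma\ge r^2/2-1/(2\gamma^2)$ and $r^2/2+\nu\gamma/r^2\ge\sqrt{2\nu\gamma}$. ∎

Conversely, (24) shows that $J\ge0$ whenever the first inequality in (2) holds. That inequality is thus the exact second-order condition for rest. The prospect of learning enters (24) as a reduction of the curvature by $\nu\gamma/r^2$, and the learner cannot stop until the estimated curvature is large enough to absorb it.

### Digression: Known Drift and Gain

Consider $\dot x=f(x)+g(x)u$ with control cost $u^2/(2R)$. Suppose $f$ and $g$ are known, smooth and bounded with bounded derivatives, and $g$ is bounded away from zero. In the coordinate $\chi=\int dx/(\sqrt R\,g)$, the control cost is $\frac12(\dot\chi-\tilde f)^2$ with $\tilde f=f/(\sqrt R\,g)$. Integrating the cross term by parts turns the problem into (1), up to a constant, with the effective loss

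$$q+\tfrac12\tilde f^2-\gamma^{-1}\int_0^\chi\tilde f.$$

The added terms are known, and Assumption A is preserved. So Theorems 1(b) and 2 apply to the effective loss. A controller that knows $q$ can stand still only at a critical point of this function. A bounded optimal trajectory therefore almost surely ends at a point where the informed controller would not stay.

## 6 Conclusion

For a scalar state with known dynamics and a time-invariant Gaussian process loss satisfying Assumption A, the Bayes-optimal discounted learner converges to a critical point of the (effective) loss with probability zero. When it comes to rest, it does so on a slope that it correctly believes to be nonzero, but whose sign is not worth finding out. At a given final curvature, a longer horizon or faster sampling tightens the bound (2) on the variance of that slope. No finite value of either removes it.

Higher dimensions, uncertain dynamics and time-varying losses, all allowed in [1], are not covered. The proof uses one dimension in an essential way in Lemmas 2, 5 and 8. In several dimensions the covariance $c$ becomes a vector whose components evolve on widely separated time scales and excite each other through the lag of the state. I have not been able to show that it still collapses.
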